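\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\fA{\mathfrak{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\sA{\mathsf{A}}
\def\sE{\mathsf{E}}
\def\sM{\mathsf{M}}
\def\sN{\mathsf{N}}
\def\bE{\mathbf{E}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\eps{\epsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Exact Order of Decoherence for Weakly Coupled Quasilinear Quantum Stochastic Systems}
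\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the decay of averaged two-point commutators in finite-level open quantum systems, described by quasilinear quantum stochastic differential equations with vacuum input fields and a positive definite structure matrix. The system-field coupling has a small strength $\eps$, and the Hamiltonian may contain a correction proportional to $\eps^2$. The asymptotic formula of Vladimirov and Petersen for the decay rate assumes simple eigenfrequencies, which is impossible with more than two levels. We remove this assumption and also resolve the case where the $\eps^2$ term of the rate vanishes. Either the system is asymptotically stable for no $\eps$, or it is so for all but finitely many $\eps$. In the second case, its Lyapunov exponent is asymptotic to $-c\eps^{4k+2}$, where $c>0$ and $2k+1$ is the index of an explicit matrix. For $d$ levels, we prove that $k\le d(d-1)/2$. Every such $k$ occurs when the Hamiltonian correction is allowed, so the bound is optimal for every $d\ge2$. Without the correction, every $k\le d-2$ occurs. We also compute the weak-coupling limit of the invariant state for all stable systems of this class.
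\end{abstract}

\section{Introduction}

In an isolated finite-level quantum system, the commutators between dynamic variables at two instants oscillate and never fade. Contact with an environment damps the mean values of these commutators, and the time over which this happens is one measure of decoherence. Since the contact can be weakened but not eliminated, it is of interest to know how this time grows as the coupling strength $\eps$ tends to zero. The golden rule suggests the order $\eps^{-2}$. However, the corresponding rate can vanish even though the system is stable, and the decay is then produced by processes of higher order.

A convenient model for this question is provided by the Hudson-Parthasarathy quantum stochastic differential equations (QSDEs) \cite{HP}. When the system variables and the identity operator span an algebra, as the Pauli matrices do, the QSDE is quasilinear \cite{EMPUJ,VPmom}. Its drift is specified by a real matrix $A$, and for vacuum fields the averaged commutators evolve through $\re^{tA}$. Their decay rate is therefore determined by the largest real part $\sigma(A)$ of the eigenvalues of $A$.

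Vladimirov and Petersen proposed this measure of decoherence for oscillators in \cite{VPosc} and for quasilinear systems in \cite{VP}. Under weak coupling, the drift matrix is $A_\eps=A_0+\eps^2\sA$, where $A_0$ has imaginary spectrum. Assuming this spectrum to be simple, they obtained the expansions $i\omega_j+\eps^2\nu_j+o(\eps^2)$ of the eigenvalues \cite[Theorem 6.1]{VP}. They deduced that $\max_j\Re\nu_j<0$ is sufficient, and $\max_j\Re\nu_j\le0$ is necessary, for stability at small $\eps$, and found the limit of the invariant state under the strict inequality \cite[Theorems 6.2, 7.1]{VP}. As observed in Lemma~\ref{lem:alg} below, the simplicity assumption confines these results to two levels. At the order $\eps^2$, it can be removed by degenerate perturbation theory \cite{K}, which amounts to the averaging of Davies \cite{D}. More recently, Li and Lu \cite[Theorem 3.1]{LL} described the corresponding limit of the spectral gap for dissipators with detailed balance. These leading-order results do not determine the rate when its $\eps^2$ term is zero.

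The present paper determines the order of the rate with no assumption on the eigenfrequencies, on detailed balance, or on the rank of the invariant state. We allow an $\eps^2$ correction to the Hamiltonian, such as a Lamb shift or a weak detuning. The setting of \cite{VP} is the case of zero correction. The main result, Theorem~\ref{th:main}, shows that the system is stable for all small $\eps>0$ if and only if $A_{\eps_0}$ is nonsingular for one value $\eps_0>0$. In this case, for a system with $d$ levels,
\begin{equation}\label{intro}
 \sigma(A_\eps)\sim-c\eps^{4k+2},\qquad c>0,\qquad 0\le k\le\frac{d(d-1)}2,
\end{equation}
where $2k+1$ is the size of the largest nilpotent Jordan block of $A_{\eps_0}^{-1}A_0$. Theorem~\ref{th:sharp} shows that every integer $k$ in this range occurs. Thus the possible powers of $\eps$ are exactly $2,6,10,\ldots,2d(d-1)+2$. The proof of attainability rests on an inductive construction of symmetric matrix pencils, one of whose eigenvectors has the highest possible order of contact with a hyperplane. These examples use the Hamiltonian correction. With zero correction, (\ref{intro}) still holds and we realise every $k\le d-2$, but we do not determine the largest $k$ in this subclass for $d\ge3$.

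Several auxiliary steps use known ideas. The parity argument is a variant of the Puiseux analysis of stable polynomials due to Knese \cite{Kn} and to Bickel, Knese, Pascoe and Sola \cite{BKPS}. Odd powers also govern the short-time decay of hypocoercive systems \cite{AAC}, which is a different limit. It is known that a unique invariant state of a finite-level Lindblad equation is attractive \cite{BN,SW}, and the uniform version needed here is obtained from the peripheral spectrum argument of Evans and H\o egh-Krohn \cite{EH}. The later work \cite{VPmem} on quasilinear systems concerns another decoherence time, defined through the deviation of the variables from their initial values.

The material is arranged as follows. Section~\ref{sec:sys} describes the systems. Section~\ref{sec:spec} finds the asymptotic form of their eigenvalues. Section~\ref{sec:comp} compares the decay rate with the norm of $A^{-1}$. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:inv} treats the invariant state and the mean square exponent. Section~\ref{sec:pencil} constructs the extremal pencils, and Section~\ref{sec:slow} gives systems with prescribed orders of decoherence. Section~\ref{sec:conc} concludes.

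\section{Quasilinear systems in a weak-coupling formulation}\label{sec:sys}

As in \cite{VP}, the system has a vector $X=(X_j)_{1\le j\le n}$ of self-adjoint variables with the multiplication table
\begin{equation}\label{table}
 X_jX_l=\alpha_{jl}I+\sum_{p=1}^n\beta_{jlp}X_p .
\end{equation}
Throughout the paper, we make the standing assumptions of \cite[Sections 6, 7]{VP}: the table is associative, the matrices $\beta_p:=(\beta_{jlp})_{j,l}$ are Hermitian, and the structure matrix $\alpha:=(\alpha_{jl})$ is real, symmetric and positive definite. The table then defines a unital $*$-algebra $\fA$ of dimension $n+1$, on which the coefficient of $I$ is a faithful positive trace. Hence
\begin{equation}\label{blocks}
 \fA\cong\mC^{d_1\times d_1}\oplus\cdots\oplus\mC^{d_s\times d_s},\qquad d:=d_1+\cdots+d_s\ge2,
\end{equation}
and $d$ is the number of levels. The matrices studied below depend on $X$ only through (\ref{table}). We can therefore take $I,X_1(0),\ldots,X_n(0)$ to be the defining basis of $\fA$.

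The Hamiltonian and the coupling operators are $H=E^\rT X$ and $L=MX+N$, where $E\in\mR^n$, $M\in\mR^{m\times n}$, $N\in\mR^m$ and $m$ is even. The input is a quantum Wiener process $W$ in the vacuum state, with the Ito matrix
$\Omega=I_m+i\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]\otimes I_{m/2}$. Put $\Theta_p:=\Im\beta_p$ and $\Theta\cdot X:=\sum_p\Theta_pX_p$, so that $[X,X^\rT]=2i\Theta\cdot X$. By \cite[Theorem 3.1]{VPmom},
\[
 \rd X=(AX+b)\rd t+2(\Theta\cdot X)M^\rT\rd W,
\]
where $A\in\mR^{n\times n}$ and $b\in\mR^n$ are determined by $\cG(X)=AX+b$ from the Lindblad generator
\begin{equation}\label{gen}
 \cG(x)=i[H,x]+\sum_{j=1}^{m/2}\Big(C_j^*xC_j-\tfrac12C_j^*C_jx-\tfrac12xC_j^*C_j\Big),\qquad C_j:=L_j+iL_{j+m/2}.
\end{equation}
The jump operators $C_j$ can be arbitrary elements of $\fA$. For a product of an initial system state and the vacuum, \cite[Section 4]{VP} gives
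\begin{equation}\label{ccr}
 \bE[X(t),X(0)^\rT]=2i\re^{tA}(\Theta\cdot\bE X(0)).
\end{equation}

The maps $\re^{t\cG}$, $t\ge0$, are unital and completely positive \cite{L}, and hence are contractions in the operator norm. The matrix $A^\rT$ represents $\cG$ on the quotient $\fA/\mC I$. Therefore, with $\sigma(\cdot)$ the largest real part of the eigenvalues,
\begin{equation}\label{bdd}
 \sup_{t\ge0}\|\re^{tA}\|\le\Gamma_0,\qquad\sigma(A)\le0,
\end{equation}
where $\Gamma_0$ depends only on (\ref{table}). The system is called stable if $A$ is Hurwitz, that is, $\sigma(A)<0$.

We consider the weak-coupling family
\begin{equation}\label{weak}
 E_\eps=E+\eps^2\sE,\qquad M_\eps=\eps\sM,\qquad N_\eps=\eps\sN,\qquad\eps>0,
\end{equation}
which is that of \cite{VP} when $\sE=0$. With $H_0:=E^\rT X$, its generator is $\cG_\eps=i[H_0,\cdot]+\eps^2\cG'$, where $\cG'$ is an arbitrary generator of the form (\ref{gen}). Accordingly,
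\[
 A_\eps=A_0+\eps^2\sA,\qquad b_\eps=\eps^2\mathsf b .
\]
The matrix $A_0$ inherits diagonalisability and an imaginary spectrum from $i[H_0,\cdot]$. We will write $\eta:=\eps^2$, and $f\asymp g$ if $f/g$ stays between two positive constants as $\eps\to0+$.

\begin{lemma}\label{lem:alg}
The matrix $A_0$ satisfies $\dim\ker A_0\ge d-1$, so its spectrum is never simple for $d\ge3$. If $s>1$ in (\ref{blocks}), then $A_\eps$ is singular for every $\eps$. If $s=1$ and the eigenvalues of $H_0$ have multiplicities $m_a$, then
\begin{equation}\label{rank}
 \tfrac12\rank A_0=\sum_{a<a'}m_am_{a'}\le r_d:=\frac{d(d-1)}2 .
\end{equation}
\end{lemma}
\begin{proof}
Diagonalise $H_0$ in each block of (\ref{blocks}). It commutes with the $d$-dimensional algebra of diagonal matrices, which gives the first assertion. The generator (\ref{gen}) annihilates the centre of $\fA$, whose dimension is $s$, and this gives the second. For $s=1$, the range of $[H_0,\cdot]$ has dimension $d^2-\sum_am_a^2$ and consists of traceless matrices. This dimension is therefore unchanged in $\fA/\mC I$.
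\end{proof}

In particular, the simplicity assumption of \cite[Theorem 6.1]{VP} fails for every interconnection in \cite[Section 9]{VP}, because such a composite system has at least four levels. The results below apply to these interconnections as well.

\section{Asymptotic structure of the spectrum}\label{sec:spec}

The inequality $\sigma(A)\le0$ holds for both $E$ and $-E$. The next lemma shows how this restricts the eigenvalues. It is a matrix counterpart of the Puiseux factorisation in \cite{Kn,BKPS}, and we include a direct proof.

\begin{lemma}\label{lem:odd}
Let $T_0$, $T_1$ be complex square matrices with $\sigma(\pm T_0+\eta T_1)\le0$ for all $\eta>0$. Then the eigenvalues $\lambda_j$ of $T_0+\eta T_1$ can be numbered so that each of them either is imaginary for all small $\eta>0$ or satisfies
\begin{equation}\label{odd}
 \lambda_j=ip_j(\eta)-c_j\eta^{2k_j+1}+o(\eta^{2k_j+1}),\qquad\eta\to0+,
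\end{equation}
with a real polynomial $p_j$, a constant $c_j>0$ and an integer $k_j\ge0$.
\end{lemma}
\begin{proof}
By the Puiseux theorem \cite[Section II.1]{K}, each eigenvalue has the form $f(\eta^{1/p})$, where $p\ge1$ is an integer and $f(z)=\sum_{j\ge0}a_jz^j$ is a convergent series. For all small complex $z$, the number $f(z)$ is an eigenvalue of $T_0+z^pT_1$. On the ray $z=\varrho\re^{i\pi l/p}$, with $\varrho>0$ and $l\in\mathbb Z$, we have $(-1)^l(T_0+z^pT_1)=(-1)^lT_0+\varrho^pT_1$. Hence
\begin{equation}\label{rays}
 (-1)^l\Re f(\varrho\re^{i\pi l/p})\le0 .
\end{equation}
Call the term $a_jz^j$ neutral if $a_j=0$, or if $p$ divides $j$ and $\Re a_j=0$. Neutral terms are imaginary on all these rays. If every term is neutral, the first alternative holds.

Otherwise, let $a_jz^j$ be the first term which is not neutral, and put $\zeta:=-\re^{i\pi j/p}$. Dividing (\ref{rays}) by $\varrho^j$ and letting $\varrho\to0$ gives $\Re(a_j\zeta^l)\le0$ for all $l$. If $\zeta\ne1$, the sum of these numbers over $0\le l<2p$ is zero, so they all vanish. The cases $l=0,1$ then show that $a_j$ is imaginary and $\zeta$ is real, which makes the term neutral. Therefore $\zeta=1$, so $j/p$ is an odd integer. Finally, $\Re a_j\le0$, and equality is excluded because the term is not neutral.
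\end{proof}

The matrix $-A_0+\eps^2\sA$ belongs to the family (\ref{weak}) with $E$ replaced by $-E$. By (\ref{bdd}), Lemma~\ref{lem:odd} applies to $A_\eps$, and from now on $k_j$ and $c_j$ refer to this matrix.

\section{A comparison of the decay rate with the inverse drift matrix}\label{sec:comp}

A general Hurwitz matrix can have a weakly damped oscillatory mode and yet a moderate inverse. We need to know that complete positivity rules this out, uniformly in the energy and coupling parameters.

\begin{lemma}\label{lem:comp}
Let $\fA\cong\mC^{d\times d}$. There is a constant $\Gamma$, depending only on (\ref{table}), such that every nonsingular drift matrix $A$ is Hurwitz and satisfies
\begin{equation}\label{comp}
 \Gamma^{-1}\le|\sigma(A)|\,\|A^{-1}\|\le\Gamma,\qquad
 \re^{\sigma(A)t}\le\|\re^{tA}\|\le\Gamma\re^{\sigma(A)t/2},\quad t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
We first bound $|\sigma(A)|\|A^{-1}\|$ from below, which also proves the Hurwitz property. This product does not change when $\cG$ is multiplied by a positive number. If there is no positive lower bound, there are generators $\cG_j$ with $\|A_j^{-1}\|=1$ and eigenvalues $\lambda_j$ of $A_j$ such that $\Re\lambda_j\to0$. Since $|\lambda_j|\ge1$ and $A_j$ is real, we may assume that $\Im\lambda_j\ge1/2$. Choose $x_j\in\fA$ with $\cG_j(x_j)=\lambda_jx_j$ and $\|x_j\|=1$. Choose also an invariant state $\rho_j$ of $\cG_j$, regarded as a functional. After passing to a subsequence, $x_j\to x$ and $\rho_j\to\rho$.

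Since $\|A_j^{-1}\|=1$, every $y\in\fA$ equals $\cG_j(z)$ plus a scalar, where $\|z\|\le\Gamma_1\|y\|$ and $\Gamma_1$ depends only on (\ref{table}). Applying $\rho_j$ shows that the scalar is $\rho_j(y)$. Hence
\begin{equation}\label{ces}
 \Big\|\frac1T\int_0^T\re^{t\cG_j}(y)\rd t-\rho_j(y)I\Big\|\le\frac{2\Gamma_1}T\|y\|,\qquad T>0 .
\end{equation}
Let $\cS$ be the compact set of unital completely positive maps $\Phi$ such that $\rho\circ\Phi=\rho$ and $\Phi(x)=\zeta x$ for some $\zeta=\zeta(\Phi)$ of modulus one. For any bounded sequence $t_j\ge0$, all limit points of $\re^{t_j\cG_j}$ lie in $\cS$. The choice $t_j=1/\Im\lambda_j$ shows that $\zeta(\Phi)=\re^i$ for some $\Phi\in\cS$. Also, the distance from $\re^{t\cG_j}$ to $\cS$ tends to zero uniformly over $0\le t\le T$. The convex hull of $\cS$ is compact, so letting $j\to\infty$ and then $T\to\infty$ in (\ref{ces}) yields a finite convex combination
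\begin{equation}\label{conv}
 \rho(\cdot)I=\sum_lw_l\Phi_l,\qquad w_l>0,\quad\Phi_l\in\cS .
\end{equation}

Let $p$ be the support projection of $\rho$, and put $u:=pxp$. By (\ref{conv}), $\Phi_1(I-p)=0$. Thus the operators $V$ in a Kraus representation $\Phi_1(y)=\sum V^*yV$ satisfy $pV=V$. It follows that $\Phi_1(u)=\Phi_1(x)\ne0$, and so $u\ne0$. For any $\Phi\in\cS$, the equality $\rho(\Phi(I-p))=0$ similarly gives $Vp=pVp$ for its Kraus operators. Therefore $\widehat\Phi:=p\Phi(\cdot)p$ is a unital completely positive map on $p\fA p$, which preserves the faithful state $\rho$ and satisfies $\widehat\Phi(u)=\zeta(\Phi)u$.

We now argue as in \cite{EH}. A unital completely positive map satisfies $\widehat\Phi(u^*u)\succcurlyeq\widehat\Phi(u)^*\widehat\Phi(u)$, and equality implies $\widehat\Phi(yu)=\widehat\Phi(y)\widehat\Phi(u)$ for all $y$ \cite{C}. Here the right-hand side of the inequality is $u^*u$, and equality holds because $\rho$ is faithful and invariant. By (\ref{conv}), $u^*u=\rho(u^*u)p$, so $u$ is invertible in $p\fA p$. The map with $\zeta(\Phi)=\re^i$ then satisfies $\widehat\Phi(u^l)=\re^{il}u^l\ne0$ for all $l\ge1$. It has infinitely many different eigenvalues, which is a contradiction.

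The remaining upper bounds follow from a resolvent estimate, of which \cite{SRW} gives much finer versions. The matrix $Y:=\re^{A/|\sigma(A)|}$ has norm at most $\Gamma_0$ and spectral radius $\re^{-1}$. By Cramer's rule, $(zI-Y)^{-1}$ is bounded on the circle $|z|=\re^{-1/2}$ in terms of $n$ and $\Gamma_0$. Cauchy's formula gives $\|Y^l\|\le\Gamma_2\re^{-l/2}$ for integers $l\ge0$, with $\Gamma_2$ depending only on $n$ and $\Gamma_0$. Together with (\ref{bdd}), this proves the upper bound for $\|\re^{tA}\|$, whose integration over $t\ge0$ bounds $\|A^{-1}\|$. The lower bound for $\|\re^{tA}\|$ is the spectral radius of $\re^{tA}$.
\end{proof}

\section{Exact order of the commutation relations decay}\label{sec:main}

If $A_\eps$ is singular for all $\eps>0$, the system is never stable. Otherwise, we fix any $\eps_0>0$ such that
\begin{equation}\label{reg}
 \det A_{\eps_0}\ne0,\qquad\text{and put}\qquad F:=A_{\eps_0}^{-1}A_0 .
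\end{equation}
This is the usual reduction of a regular pencil to one matrix \cite{CMR}. The index of $F$ is the size of its largest nilpotent Jordan block or, equivalently, the least $l$ with $\rank F^{l+1}=\rank F^l$. Let $P$ be the spectral projection of $F$ onto its generalised kernel. For each eigenvalue $i\omega$ of $A_0$, with the spectral projection $P_\omega$, let $\sA_\omega$ be the restriction of $P_\omega\sA$ to $\im P_\omega$.

\begin{theorem}\label{th:main}
Suppose the family (\ref{weak}) satisfies (\ref{reg}). Then $\fA\cong\mC^{d\times d}$, and the following assertions hold.
\begin{itemize}
\item[(a)] The matrix $A_\eps$ is Hurwitz for all $\eps>0$ apart from a finite number $q$ of values, at which it is singular.
\item[(b)] The index of $F$ is an odd number $2k+1$ which does not depend on $\eps_0$, and
\begin{equation}\label{main}
 \sigma(A_\eps)=-c\eps^{4k+2}+o(\eps^{4k+2}),\qquad\eps\to0+ .
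\end{equation}
All the eigenvalues of $A_\eps$ have the form (\ref{odd}), with $k=\max_jk_j$ and $c=\min\{c_j:k_j=k\}>0$.
\item[(c)] The integers $k$ and $q$ satisfy
\begin{equation}\label{bound}
 k+q\le\tfrac12\rank A_0\le\frac{d(d-1)}2 .
\end{equation}
\item[(d)] The equality $k=0$ holds if and only if $\sA_0$ is nonsingular, and then $c=-\max_\omega\sigma(\sA_\omega)$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:alg} shows that $\fA$ has one block. The function $\det(-A_\eps)$ is a nonzero polynomial in $\eps^2$ of degree at most $n$, so (a) follows from Lemma~\ref{lem:comp}.

With $z:=\eps^2/\eps_0^2$, we have
\begin{equation}\label{pencil}
 A_\eps=A_{\eps_0}(zI+(1-z)F).
\end{equation}
Let $l$ be the index of $F$. It is positive because $\ker F=\ker A_0\ne0$. Since $F$ is nilpotent on $\im P$ and invertible on $\ker P$,
\begin{equation}\label{laurent}
 (zI+(1-z)F)^{-1}=\frac1z\sum_{j=0}^{l-1}\Big(1-\frac1z\Big)^jF^jP+O(1),\qquad z\to0,
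\end{equation}
where $F^{l-1}P\ne0$. Thus $\|A_\eps^{-1}\|\asymp\eta^{-l}$, and Lemma~\ref{lem:comp} gives $|\sigma(A_\eps)|\asymp\eta^l$. By (a), the first alternative of Lemma~\ref{lem:odd} cannot occur. Taking the maximum of the real parts in (\ref{odd}) gives (\ref{main}) with the stated $k$ and $c$. A comparison of the two orders shows that $l=2k+1$, which proves (b).

The matrix $F$ has $n-\rank A_0$ nilpotent Jordan blocks, one of which has size $2k+1$. By (\ref{pencil}), the polynomial $\det(-A_\eps)$ vanishes at $z=0$ to the order
\[
 \rank P\ge2k+n-\rank A_0 .
\]
This polynomial is nonnegative for $z>0$, because $A_\eps$ is real and $\sigma(A_\eps)\le0$. Each of its $q$ positive roots is therefore at least double. Hence $2k+n-\rank A_0+2q\le n$, and (\ref{rank}) completes the proof of (c).

The index equals one if and only if $\ker F\cap\im F=0$. A vector $v\in\ker A_0$ lies in $\im F$ exactly when $A_{\eps_0}v=\eps_0^2\sA v$ lies in $\im A_0=\ker P_0$, that is, when $\sA_0v=0$. This proves the criterion in (d). Since $A_0$ is diagonalisable, the eigenvalues of $A_\eps$ are $i\omega+\eps^2\nu+o(\eps^2)$, where $\nu$ runs over the eigenvalues of $\sA_\omega$ \cite[Section II.2.3]{K}. This gives the value of $c$.
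\end{proof}

We call $k$ the \emph{decoherence order} of the family. The conditions of \cite[Theorem 6.2]{VP} are thus replaced by (\ref{reg}), which is both necessary and sufficient for stability at all small $\eps$. By (d), one determinant at the zero frequency decides whether all the modes, including the oscillatory ones, are damped at the order $\eps^2$.

The order $k$ also gives the time scale of the commutators, since the prefactors in their decay remain bounded as $\eps\to0+$. To state this, put
\[
 \Delta_\eps(t):=\sup\big\|\bE[X(t),X(0)^\rT]\big\|_{\rm F},
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm and the supremum is over the initial system states.

\begin{theorem}\label{th:time}
Under the condition (\ref{reg}), there is a constant $\Gamma'$, depending only on (\ref{table}), such that whenever $A_\eps$ is nonsingular,
\[
 \frac1{\Gamma'}\re^{\sigma(A_\eps)t}\le\Delta_\eps(t)\le\Gamma'\re^{\sigma(A_\eps)t/2},\qquad t\ge0 .
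\]
In particular, $\int_0^\infty\Delta_\eps(t)\rd t\asymp\eps^{-4k-2}$.
\end{theorem}
\begin{proof}
The function $Y\mapsto\sup\|Y(\Theta\cdot\bE X(0))\|_{\rm F}$ is a seminorm on $\mR^{n\times n}$. If it vanishes at $Y$, then $Y[X,X^\rT]=0$. The entries of $YX$ are then central in $\mC^{d\times d}$, hence scalar, and so $Y=0$. Therefore this function is a norm, and the theorem follows from (\ref{ccr}), (\ref{comp}) and (\ref{main}).
\end{proof}

The decoherence time $\tau_*$ of \cite[Section 5]{VP} is the time at which the norm of (\ref{ccr}), evaluated in the invariant state, first falls by the factor $\re$. By (\ref{comp}), it satisfies $\tau_*=O(\eps^{-4k-2})$.

\section{Invariant state and mean square exponent}\label{sec:inv}

The invariant state of a stable system is specified by its mean vector $\mu_\eps=-A_\eps^{-1}b_\eps$. The next theorem extends \cite[Theorem 7.1]{VP} to any number of levels and any decoherence order.

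\begin{theorem}\label{th:inv}
Under the condition (\ref{reg}), $\mu_\eps=P\mu_{\eps_0}+O(\eps^2)$ as $\eps\to0+$.
\end{theorem}
\begin{proof}
Since $b_\eps=zb_{\eps_0}$, it follows from (\ref{pencil}) and (\ref{laurent}) that
\[
 \mu_\eps=z(zI+(1-z)F)^{-1}\mu_{\eps_0}=\sum_{j=0}^{2k}\Big(1-\frac1z\Big)^jF^jP\mu_{\eps_0}+O(z).
\]
The left-hand side is bounded, being the mean of $X$ in a state. The polynomial in $1-1/z$ on the right must therefore be constant.
\end{proof}

The parity of the exponent extends to the mean square rate of \cite[Section 4]{VP}. By \cite[Theorem 3.2]{VP}, $X(t)=\cE(t)X(0)+\xi(t)$, where the entries of the time-ordered exponential $\cE(t)$ and of the vector $\xi(t)$ act on the field space only. By \cite[Theorem 4.1]{VP}, the second moments of the entries of $\cE(t)$ form a positive semi-definite matrix $\Pi(t)$ with the blocks $\re^{t\Lambda}(e_je_l^\rT)$, where $e_j$ are the standard basis vectors and
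\[
 \Lambda(Z):=AZ+ZA^\rT-4\sum_{j,l}Z_{jl}\Theta_jM^\rT\Omega M\Theta_l,\qquad Z\in\mC^{n\times n}.
\]
Moreover, $\limsup_{t\to\infty}t^{-1}\ln\Tr\Pi(t)\ge2\sigma(A)$ by \cite[Theorem 4.2]{VP}.

\begin{theorem}
Under the condition (\ref{reg}), the limit of $t^{-1}\ln\Tr\Pi(t)$ as $t\to\infty$ exists and equals $\sigma(\Lambda_\eps)\le0$. This quantity either vanishes for all small $\eps$ or is asymptotic to $-c'\eps^{4k'+2}$, with $c'>0$ and an integer $k'\ge k$.
\end{theorem}
\begin{proof}
Since $\Pi(t)\succcurlyeq0$, its trace equals its trace norm, which is a norm of the operator $\re^{t\Lambda}$. This gives the limit. Let $\varphi_l$ be the functional on $\fA$ which extracts the coefficient of $X_l(0)$. Then $\cE_{jl}(t)=(\varphi_l\otimes\mathrm{id})(X_j(t))$. The system-field evolution is unitary, so these operators are bounded uniformly in $t$. Hence $\sigma(\Lambda)\le0$ for all energy and coupling parameters. The operator $\Lambda_\eps$ is affine in $\eps^2$, and its constant term changes sign with $E$. Thus Lemma~\ref{lem:odd} applies to it. The inequality $\sigma(\Lambda_\eps)\ge2\sigma(A_\eps)$ gives $k'\ge k$.
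\end{proof}

\section{Symmetric pencils with maximal contact}\label{sec:pencil}

To attain (\ref{bound}), we will use an eigenvector of the Hamiltonian which is hidden from the field to a very high order in $\eta$. For a real symmetric matrix $S$ of order $d$, with eigenvalues $x_j$ and orthonormal eigenvectors $\psi_j$, and for $\phi\in\mR^d$, consider the Krylov determinant
\begin{equation}\label{krylov}
 \cK(S,\phi):=\det\begin{bmatrix}\phi&S\phi&\cdots&S^{d-1}\phi\end{bmatrix}
 =\pm\prod_j\phi^\rT\psi_j\prod_{j<l}(x_l-x_j).
\end{equation}
For a pencil $S+yG$, it is a polynomial in $y$ of degree at most $r_d$. We will place all $r_d$ roots at the origin, and all of them in a single factor $\phi^\rT\psi_j$.

The induction requires the roots to be freely movable. A real analytic function $f(y,\theta)=\sum_lf_l(\theta)y^l$ near the origin of $\mR\times\mR^r$ will be called \emph{versal of order $r$} if $f_r(0)\ne0$ and the map $(f_0,\ldots,f_{r-1})$ vanishes at $\theta=0$ with a nonsingular Jacobian matrix. This property is preserved by two operations. The first is multiplication by an analytic function which is nonzero at the origin. The second is an analytic substitution $y=y(y',\theta)$ with $y(0,\theta)\equiv0$ and $\partial_{y'}y(0,0)\ne0$. Indeed, each of them multiplies the vector $(f_0,\ldots,f_r)$ by a nonsingular lower triangular matrix which is analytic in $\theta$.

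\begin{theorem}\label{th:pencil}
For every $d\ge2$, there are real symmetric matrices $S_\theta$, $G_\theta$ of order $d$ and a vector $\phi_\theta\in\mR^d$, analytic in $\theta$ near $0\in\mR^{r_d}$, such that
\begin{itemize}
\item[(i)] $S_0$ has simple spectrum, and exactly one of its eigenspaces is orthogonal to $\phi_0$;
\item[(ii)] $\cK(S_\theta+yG_\theta,\phi_\theta)$ is versal of order $r_d$.
\end{itemize}
\end{theorem}
\begin{proof}
Under (i), the distinguished eigenvector extends to an analytic eigenvector $\psi(y,\theta)$ of $S_\theta+yG_\theta$. By (\ref{krylov}), (ii) is then equivalent to the versality of the overlap $\phi_\theta^\rT\psi(y,\theta)$.

For $d=2$, take $S_\theta=\diag(0,1)$, $G_\theta=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\phi_\theta=(\theta,1)^\rT$. The determinant is $\theta+(\theta^2-1)y$, so (i) and (ii) hold.

Suppose a family of order $d\ge2$ is given. Put $r:=r_d\ge1$ and $R:=r+d=r_{d+1}$. After a fixed orthogonal change of basis and a scalar shift, we may assume that
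\[
 S_0=\diag(0,a_2,\ldots,a_d),\qquad\phi_0=(0,w_2,\ldots,w_d)^\rT,
\]
where the $a_j$ are distinct and nonzero, and all $w_j\ne0$. The four steps below add a line to the spectral curve of the pencil and perturb the union, in the spirit of the classical constructions of real algebraic curves \cite{V}.

\emph{Step 1: a rank one extension.} Introduce $d$ new real parameters $v_2,\ldots,v_d,h$. Put $v:=(1,v_2,\ldots,v_d)^\rT$ and $\vartheta:=(\theta,v_2,\ldots,v_d,h)\in\mR^R$, and define
\[
 Q(y,u):=\cK(S_\theta+yG_\theta+uvv^\rT,\ \phi_\theta-huv)=\sum_{l,j\ge0}q_{lj}(\vartheta)y^lu^j .
\]
Its degree in $y$ is at most $r$. We claim that its degree in $u$ is at most $d$, and at most $d-1$ if $h=0$. To see this, fix a real $y$ and let $u\to+\infty$ in (\ref{krylov}). By interlacing, $d-1$ eigenvalues stay bounded and the remaining one is $O(u)$. The product of their differences is thus $O(u^{d-1})$. For a bounded eigenvalue $x_j$, the vector $u(v^\rT\psi_j)v=(x_jI-S_\theta-yG_\theta)\psi_j$ is bounded, and hence so is the overlap $(\phi_\theta-huv)^\rT\psi_j$. The remaining overlap is $O(1+|h|u)$, which proves the claim.

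On the hyperbola $yu=\delta$, we therefore have
\begin{equation}\label{hyp}
 Q(y,\delta/y)=\sum_{l=0}^rf_ly^l+\sum_{j=1}^dg_j(\delta/y)^j,\qquad
 f_l:=\sum_{j\ge0}q_{l+j,j}\delta^j,\quad g_j:=\sum_{l\ge0}q_{l,l+j}\delta^l .
\end{equation}
By (ii), $f_r\ne0$ at $(\delta,\vartheta)=(0,0)$. Hence the map
\[
 \cF(\delta,\vartheta):=(f_0,\ldots,f_{r-1},g_1,\ldots,g_d)/f_r\in\mR^R
\]
is analytic near this point.

\emph{Step 2: the coefficients are local coordinates.} We show that $\cF(0,0)=0$ and that $\partial_\vartheta\cF(0,0)$ is nonsingular. At $\delta=0$, the $f_l$ are the coefficients of the determinant in (ii). They depend only on $\theta$, and $(f_0,\ldots,f_{r-1})$ vanishes at $\theta=0$ with a nonsingular Jacobian matrix. The $g_j$ are the coefficients of $u^j$ in $Q(0,u)$. This polynomial is zero at $\vartheta=0$, since $e_1$ is then an eigenvector orthogonal to $\phi_0$.

For $\theta=0$ and small $u$, the corresponding eigenvector of $S_0+uvv^\rT$ equals $e_1+u\sum_{j\ge2}v_je_j/(u-a_j)$ to first order in $v_2,\ldots,v_d$. By (\ref{krylov}), the linear part of $Q(0,u)$ in $(v_2,\ldots,v_d,h)$ is a nonzero constant times
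\[
 u\prod_{j=2}^d(u-a_j)\cdot\Big(\sum_{j=2}^d\frac{w_jv_j}{u-a_j}-h\Big).
\]
This polynomial vanishes identically only if $h$ and all $v_j$ vanish. Hence the Jacobian matrix of $(g_1,\ldots,g_d)$ in these $d$ parameters is nonsingular. The full Jacobian matrix is block triangular, so it is also nonsingular.

\emph{Step 3: merging the roots.} Fix a real $u_*\notin\{0,a_2,\ldots,a_d\}$ and put $y_*:=\delta/u_*$. For $\delta>0$, by (\ref{hyp}), the identity
\begin{equation}\label{merge}
 y^dQ(y,\delta/y)/f_r=(y-y_*)^R
\end{equation}
is equivalent to
\[
 \frac{f_l}{f_r}=\binom R{d+l}(-y_*)^{r-l}\quad(0\le l<r),\qquad
 \frac{g_j}{f_r}=\binom R{d-j}(-y_*)^r(-u_*)^{-j}\quad(1\le j\le d).
\]
Since $r\ge1$, the right-hand sides are polynomials in $\delta$ which vanish at $\delta=0$. By Step 2 and the implicit function theorem, there is a solution $\vartheta_*$ which tends to zero with $\delta$. At this solution, as $\delta\to0$,
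\[
 T:=S_\theta+y_*G_\theta+u_*vv^\rT\to\diag(u_*,a_2,\ldots,a_d),\qquad\phi_\theta-hu_*v\to\phi_0 .
\]
We now fix $\delta>0$ so small that $\partial_\vartheta\cF(\delta,\vartheta_*)$ is nonsingular, $T$ has simple spectrum, and its last $d-1$ eigenvectors are not orthogonal to $\phi_\theta-hu_*v$. At $\vartheta_*$, we have $q_{0d}=g_d\ne0$, and hence $h\ne0$ by Step 1.

The $R$ lower coefficients of the monic polynomial on the left of (\ref{merge}) are local coordinates near $\vartheta_*$. This polynomial is therefore versal of order $R$ in the variables $(y-y_*,\vartheta-\vartheta_*)$. Let $x(y,\vartheta)$ and $\psi(y,\vartheta)$ be the analytic continuations of the first eigenvalue and eigenvector of $T$ to the matrix $S_\theta+yG_\theta+(\delta/y)vv^\rT$. By (\ref{krylov}), the overlap
\begin{equation}\label{overlap}
 (\phi_\theta-h\delta v/y)^\rT\psi(y,\vartheta)
\end{equation}
is versal of order $R$ in the same variables.

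\emph{Step 4: return to a linear pencil.} Consider the symmetric matrix and the vector
\[
 \cM(x,y):=\begin{bmatrix}y&\sqrt\delta\,v^\rT\\ \sqrt\delta\,v&xI-S_\theta-yG_\theta\end{bmatrix},\qquad
 \chi:=\begin{bmatrix}h\sqrt\delta\\ \phi_\theta\end{bmatrix}
\]
of order $d+1$. For $y\ne0$, the kernel of $\cM(x,y)$ consists of the vectors $(-\sqrt\delta\,v^\rT\psi/y,\psi)$ such that $(S_\theta+yG_\theta+(\delta/y)vv^\rT)\psi=x\psi$. The overlap of such a vector with $\chi$ is $(\phi_\theta-h\delta v/y)^\rT\psi$.

Put $x_*:=x(y_*,\vartheta)$. For a small $\kappa>0$, write
\[
 \cM(x_*+x',\,y_*+y'+\kappa x')=x'D-\cM_0-y'\cM_1,\qquad D:=\diag(\kappa,I-\kappa G_\theta)\succ0 .
\]
Define the new family, with the parameter $\vartheta-\vartheta_*$, by
\[
 S^+:=D^{-1/2}\cM_0D^{-1/2},\qquad G^+:=D^{-1/2}\cM_1D^{-1/2},\qquad\phi^+:=D^{-1/2}\chi .
\]
The eigenvectors of $S^++y'G^+$ with the eigenvalue $x'$ are $D^{1/2}\xi$, where $\xi\in\ker\cM$. Their overlaps with $\phi^+$ equal $\chi^\rT\xi$.

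To verify (i), set $\vartheta=\vartheta_*$ and $y'=0$, and let $\kappa\to0+$. As a polynomial in $x'$, $\det\cM$ has degree $d+1$ and converges to $y_*\det((x_*+x')I-T)$, which has $d$ simple roots. Hence $d$ eigenvalues of $S^+$ converge to these roots, and the remaining one is unbounded. One of the former is exactly $x'=0$, and its overlap is zero. The other $d-1$ have nonzero overlaps for small $\kappa$, by Step 3 and the continuity of one-dimensional kernels. For the unbounded eigenvalue, the lower right block of $\cM$ is $x'(I-\kappa G_\theta)+O(1)$, whose inverse tends to zero. The kernel is then spanned by a vector $(1,o(1))$, whose overlap with $\chi$ tends to $h\sqrt\delta\ne0$. Thus (i) holds for small $\kappa$.

Along the distinguished eigenvalue branch, $y'=y-y_*-\kappa(x(y,\vartheta)-x_*)$. This function vanishes at $y=y_*$ for every $\vartheta$, and its $y$-derivative there is nonzero for small $\kappa$. The new overlap is therefore obtained from (\ref{overlap}) by operations which preserve versality. This proves (ii) and completes the induction.
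\end{proof}

\section{Systems with a prescribed decoherence order}\label{sec:slow}

By (\ref{laurent}), the decoherence order can be read off from the relation $\|A_\eps^{-1}\|\asymp\eta^{-2k-1}$. It is thus enough to estimate the inverse of $\cG_\eps$ on an invariant complement of $\mC I$ in $\mC^{d\times d}$.

\begin{theorem}\label{th:sharp}
For all integers $d\ge2$ and $0\le k\le d(d-1)/2$, there is a $d$-level family (\ref{weak}), with one self-adjoint jump operator and with $\sE$ allowed to be nonzero, which satisfies (\ref{reg}), has decoherence order $k$, and has $q=d(d-1)/2-k$ exceptional values of $\eps$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:pencil}(ii), the $r_d$ roots of the Krylov determinant can be prescribed to be any sufficiently small real numbers. Place $k$ of them at zero and the others at distinct positive points. Let $S$, $G$, $\phi$ be the resulting data, with $\phi$ normalised to unit length. If the roots are small enough, $S$ has simple spectrum, and $d-1$ of its eigenvectors are not orthogonal to $\phi$. Let $\psi_j$ be the orthonormal eigenvectors of $S+\eta G$. By (\ref{krylov}), after renumbering, the weights $p_j:=(\phi^\rT\psi_j)^2$ satisfy
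\[
 p_1\asymp\eta^{2k},\qquad p_2,\ldots,p_d\asymp1 .
\]

Take the Hamiltonian $S+\eta G$, up to an irrelevant scalar, and the jump operator $\eps\phi\phi^\rT$. Then
\[
 \cG_\eps=i[S+\eta G,\cdot]-\eta\cC^*\cC,\qquad\cC:=[\phi\phi^\rT,\cdot]/\sqrt2,
\]
where the adjoint refers to the Frobenius inner product. The space of traceless matrices is invariant. Split it orthogonally into the diagonal and off-diagonal matrices in the basis $\psi_j$, and let $\cC_1$, $\cC_2$ be the restrictions of $\cC$ to these two parts. In this splitting,
\[
 \cG_\eps=\begin{bmatrix}-\eta\cC_1^*\cC_1&-\eta\cC_1^*\cC_2\\-\eta\cC_2^*\cC_1&\cJ\end{bmatrix},
\]
where $\cJ^{-1}=O(1)$ because $S$ has simple spectrum. For a traceless $x=\sum_jx_j\psi_j\psi_j^\rT$,
\[
 \|\cC_1x\|_{\rm F}^2=\sum_{j<l}p_jp_l|x_j-x_l|^2 .
\]
This is at least a positive constant times $p_1\|x\|_{\rm F}^2$, and it is $O(p_1)$ for $(x_j)=(1-d,1,\ldots,1)$. Hence the least eigenvalue of $\cC_1^*\cC_1$ is of order $\eta^{2k}$.

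By the polar decomposition of $\cC_1$, with $|\cC_1|:=(\cC_1^*\cC_1)^{1/2}$, the Schur complement of $\cJ$ is
\[
 -\eta\cC_1^*(I+\eta\cC_2\cJ^{-1}\cC_2^*)\cC_1=-\eta|\cC_1|(I+O(\eta))|\cC_1| .
\]
Its inverse has norm of order $\eta^{-2k-1}$. The triangular factors of the block elimination are $I+O(\eta)$, so $\|A_\eps^{-1}\|\asymp\eta^{-2k-1}$, and the decoherence order is $k$.

At each positive root $\eta$ of the Krylov determinant, $S+\eta G$ has an eigenvector $\psi$ orthogonal to $\phi$. Then $\cG_\eps(\psi\psi^\rT)=0$, and $A_\eps$ is singular. Thus $q\ge r_d-k$, and equality follows from (\ref{bound}).
\end{proof}

Higher orders also occur with a fixed Hamiltonian, which is exactly the setting of \cite{VP}.

\begin{theorem}\label{th:fixed}
For all integers $d\ge2$ and $0\le k\le d-2$, there is a $d$-level family (\ref{weak}) with $\sE=0$ which satisfies (\ref{reg}) and has decoherence order $k$. If $d=2$ and $\sE=0$, then (\ref{reg}) implies $k=0$.
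\end{theorem}
\begin{proof}
Let $e_0,\ldots,e_{d-1}$ be the standard basis of $\mC^d$, and let $H_0e_j=je_j$. On $e_0^\perp$, define
\[
 B:=4I+\sum_{j=1}^k(e_je_{j+1}^*+e_{j+1}e_j^*)\succcurlyeq2I,\qquad K:=-iH_0-\frac\eta2B .
\]
Factorise the positive matrix $B':=B-e_{k+1}e_{k+1}^*$ as $\sum_jw_jw_j^*$, with $w_j\in e_0^\perp$. Take the jump operators $\eps e_0e_{k+1}^*$ and $\eps e_1w_j^*$.

The matrices with $x_{00}=0$ form a $\cG_\eps$-invariant complement of $\mC I$. On their two off-diagonal blocks, $\cG_\eps$ acts as multiplication by $K$ or $K^*$. The inverses of these maps are $O(1/\eta)$, since $\|\re^{tK}\|\le\re^{-\eta t}$. On the block associated with $e_0^\perp$,
\[
 \cG_\eps(x)=\cL(x)+\eta x_{11}B',\qquad\cL(x):=K^*x+xK,\qquad\|\cL^{-1}\|=O(1/\eta).
\]
Put $Y:=-\eta\cL^{-1}(e_{k+1}e_{k+1}^*)$. Since $\cL(I)=-\eta B$ and $-\cL^{-1}$ is a positive map, $0\preccurlyeq Y\preccurlyeq I$. The equation $\cG_\eps(x)=y$ on this block is equivalent to
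\[
 x=\cL^{-1}(y)+x_{11}(I-Y),\qquad\text{whence}\qquad x_{11}Y_{11}=(\cL^{-1}(y))_{11}.
\]
If $Y_{11}>0$, this gives $\|A_\eps^{-1}\|=O(1/(\eta Y_{11}))$. The order is attained for $y=B$, when $x_{11}=-1/(\eta Y_{11})$. It remains to estimate
\[
 Y_{11}=\eta\int_0^\infty|e_{k+1}^*\re^{tK}e_1|^2\rd t .
\]

The span of $e_1,\ldots,e_{k+1}$ reduces $K$. On it, $K$ is tridiagonal, with the off-diagonal entries $-\eta/2$ and the eigenvalues $z_j=-ij-2\eta+O(\eta^2)$, $1\le j\le k+1$. The corner entry of its resolvent is $(-\eta/2)^k/\prod_j(z-z_j)$, and so
\[
 e_{k+1}^*\re^{tK}e_1=(-\eta/2)^k\sum_{j=1}^{k+1}\frac{\re^{tz_j}}{\prod_{l\ne j}(z_j-z_l)} .
\]
In the integral of the squared modulus of this sum, the diagonal terms are positive and of order $1/\eta$, while the cross terms are bounded. Hence $Y_{11}\asymp\eta^{2k}$, which proves the first assertion.

Now let $d=2$ and $\sE=0$. If $H_0$ is scalar, then $k=0$ by (\ref{bound}). Otherwise, $\ker A_0$ is one-dimensional. In the eigenbasis of $H_0$, (\ref{gen}) gives $\eps^2\sA_0=-\sum_j(|(C_j)_{12}|^2+|(C_j)_{21}|^2)$. If this vanishes, all $C_j$ are diagonal and $\cG_\eps(H_0)=0$ for every $\eps$, contrary to (\ref{reg}). Therefore $k=0$ by Theorem~\ref{th:main}(d).
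\end{proof}

For a qubit with a fixed Hamiltonian, the sufficient condition of \cite[Theorem 6.2]{VP} is thus also necessary. With three levels, there is already a stable system with a fixed Hamiltonian whose decay rate is of order $\eps^6$.

\section{Concluding remarks}\label{sec:conc}

For quasilinear quantum systems with a positive definite structure matrix and vacuum inputs, we have reduced stability under weak coupling to the nonsingularity of the drift matrix at one coupling strength. The index of the associated matrix $F$ gives the exact power of $\eps$ in the decay rate of the averaged commutators, and its spectral projection gives the limiting invariant state. When an $\eps^2$ correction to the Hamiltonian is allowed, the possible decoherence orders of stable $d$-level systems are exactly $0,1,\ldots,d(d-1)/2$, so the longest time scale is of order $\eps^{-2d(d-1)-2}$. For a fixed Hamiltonian and $d\ge3$, the largest order lies between $d-2$ and $d(d-1)/2$, and its value is left open.

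\end{document}
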